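# Which tensor–tensor products admit a T-SVD? A classification for separable Banach algebras of tubes

Claude

*Autonomous unpublished manuscript*

**AMS classification:** 15A69, 15A23, 16W10, 46K05

**Keywords:** Multilinear algebra; Tensor decomposition; Singular value decomposition; Algebra with involution

## Abstract

The T-SVD of Kilmer and Martin writes a third-order tensor as a product of an orthogonal, an f-diagonal and an orthogonal tensor, and its truncations are best approximations. It has since been extended from circular convolution to many other ways of multiplying tubes. The most general characterization available assumes that the tubes form a finite-dimensional algebra and that the singular tubes have the form $a^*a$.

In this paper we drop both restrictions. We assume only that the tubes form a separable real Banach algebra with identity and involution. We prove that every tensor has a T-SVD if and only if this algebra is a finite direct product of $d\times d$ matrix algebras over ten explicit types of truncated polynomial algebras, with $d$ even for two of the types. In particular, the algebra must be finite-dimensional. The same list, without the parity condition, characterizes the existence of T-QR factorizations.

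We then determine for which of these algebras the truncations can be chosen optimal in a polynomial-valued, lexicographically ordered Frobenius norm. Optimality in a real-valued norm is possible only for the semisimple ones. As an application, a commutative tube algebra admits a T-SVD, for a suitable transpose, exactly when its product is isomorphic to multiplication modulo a real polynomial.

## 1. Introduction

In video, spectral imaging and multichannel recording, one mode of the data plays a different role from the others. Kilmer and Martin [15] exploited this by treating a third-order tensor as a matrix of tubes, multiplied by circular convolution. Their main result has two parts. Every tensor factors as $\mathcal U*\mathcal S*\mathcal V^T$, with $\mathcal U,\mathcal V$ orthogonal and $\mathcal S$ f-diagonal [15, Theorem 4.1]. Truncating this T-SVD gives a best approximation by a product of two thin tensors [15, Theorem 4.3]. We ask exactly which multiplications of tubes have these properties.

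Much is known for semisimple algebras of tubes. Kernfeld, Kilmer and Aeron [13] replaced the Fourier transform by any invertible transform, and Avron and Mor [1] gave an algebraic account of the resulting products. Optimality was proved for multiples of unitary transforms in [14], and Mor [17] characterized the transforms for which it holds. Finite group algebras are treated in [11]. Ginzberg and Mavroyiakoumou [5] gave sufficient conditions for QR and SVD factorizations over a real algebra.

The closest work is that of Hoyos and Kileel [10]. They assume finite dimension and require each diagonal entry of $\mathcal S$ to have the form $a^*a$. Under these conditions, an SVD always exists if and only if the algebra is a product of real, complex and quaternion matrix algebras with the conjugate transpose. They also characterize the inner products for which truncation is optimal.

The theorem of Kilmer and Martin imposes no such condition on $\mathcal S$, and the condition excludes known examples. Gutin [7] found SVDs over the dual numbers, and showed that one of the two involutions requires $2\times2$ blocks. SVDs and lexicographic Eckart–Young theorems are known for dual complex and dual quaternion matrices [16,19]. Gutin also proved spectral theorems over Clifford algebras with one nilpotent generator [8], and described real algebras with involution whose radical has square zero [9]. For infinite tubes, Mor and Avron [18] obtained an SVD by passing to the nonseparable algebra $\ell^\infty$. Obstructions for algebras of continuous functions go back to [4,6].

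Our contribution is a complete answer, with the original definition of the T-SVD, for all separable real Banach algebras with identity and involution. The answer is a list of ten types with a parity condition (Theorem 4.2). We also classify the algebras with a T-QR factorization (Theorem 4.1), and those whose T-SVD has optimal truncations in a polynomial-valued Frobenius norm (Theorem 4.4). These three classes turn out to be different, and each strictly contains the class in [10].

Some ingredients are classical. Existence over ordinary real or complex truncated polynomials is a formal version of the analytic SVD [3], and we use Rellich's argument [20] for the eigenvalues. Lemma 3.7 adapts the structure theory of principal ideal algebras [12] to the presence of an involution. To our knowledge, the new results are the completeness of the list, the exclusion of all infinite-dimensional separable algebras, the parity condition, the twisted types at arbitrary length, and the classification for optimality.

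Section 2 fixes notation and states the results we quote. Section 3 introduces the ten types and proves the main lemmas. Section 4 contains the factorization and approximation theorems. Section 5 applies them to convolution models, and Section 6 concludes.

## 2. Tensor background and notation

**Definition 2.1.** A *tube algebra* is a separable real Banach algebra $K$ with identity $1\ne0$, together with a real-linear map $a\mapsto a^*$ such that $(ab)^*=b^*a^*$ and $a^{**}=a$.

We do not assume that $K$ is commutative, or that the involution is related to the norm. Every nonzero finite-dimensional associative real algebra with identity and involution is a tube algebra. Isomorphisms preserve the involution unless we say otherwise.

An $n_1\times n_2$ *tensor* is a matrix $\mathcal A=(a_{ij})\in K^{n_1\times n_2}$. If $\dim K=n_3$, this is an $n_1\times n_2\times n_3$ real array. We define
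$$(\mathcal A*\mathcal B)_{ij}=\sum_p a_{ip}b_{pj},\qquad (\mathcal A^T)_{ij}=a_{ji}^*.$$
A square tensor is *orthogonal* if $\mathcal Q^T*\mathcal Q=\mathcal Q*\mathcal Q^T=\mathcal I$. A tensor is *f-diagonal* if $a_{ij}=0$ for $i\ne j$, and *f-upper triangular* if $a_{ij}=0$ for $i>j$. The setting of [15] is $K=\mathbb R[x]/(x^{n_3}-1)$ with $x^*=x^{-1}$.

**Definition 2.2.** A *T-SVD* is a factorization $\mathcal A=\mathcal U*\mathcal S*\mathcal V^T$ with $\mathcal U,\mathcal V$ orthogonal and $\mathcal S$ f-diagonal. A *T-QR factorization* is $\mathcal A=\mathcal Q*\mathcal R$ with $\mathcal Q$ orthogonal and $\mathcal R$ f-upper triangular.

In proofs we use ordinary matrix notation: products are written by juxtaposition, $A^*$ is the conjugate transpose, and orthogonal tensors are called unitary matrices. The algebra $M_d(L)$ of $d\times d$ matrices over $L$ always carries the conjugate transpose. Dimensions are over $\mathbb R$ unless another division ring is specified.

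We quote three results.

**Fact 1** (Sinclair and Tullo [21]). A complex Banach algebra with the ascending chain condition on right ideals is finite-dimensional.

**Fact 2** (Taft [22]). If $K$ is a finite-dimensional tube algebra with Jacobson radical $J$, then $K=K_0\oplus J$ for a subalgebra $K_0$ that contains $1$ and is closed under the involution.

**Fact 3** (see [10, Lemma 3.5]). Let $K$ be a finite-dimensional tube algebra in which $\sum a_i^*a_i=0$ forces all $a_i=0$. Then $K$ is isomorphic to a direct product of algebras $M_d(D)$, where $D\in\{\mathbb R,\mathbb C,\mathbb H\}$ has its usual conjugation.

### 2.1. Approximate factorizations

Given a T-SVD and $1\le k<\min(n_1,n_2)$, put
$$\mathcal A_k=\sum_{i=1}^k\mathcal U(:,i)*\mathcal S(i,i)*\mathcal V(:,i)^T,\qquad 
\mathcal M_k=\{\mathcal X*\mathcal Y:\ \mathcal X\in K^{n_1\times k},\ \mathcal Y\in K^{k\times n_2}\}.$$
We will compare $\mathcal A_k$ with the other members of $\mathcal M_k$ by means of formal series.

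Let $\mathbf R=\bigcup_{e\ge1}\mathbb R((\tau^{1/e}))$ be the field of real Puiseux series. The *leading term* $\operatorname{lt}(f)$ of a series is its nonzero term of lowest order, and $\operatorname{lt}(0)=0$. A series is positive if its leading coefficient is positive. The field $\mathbf R$ is real closed, so Tarski's transfer principle gives the following [2, Chapter 2].

**Fact 4.** The field $\mathbf R(i)$ is algebraically closed. Hermitian matrices over it have eigenvalues in $\mathbf R$, and the $\mathbf R$-valued Frobenius norm satisfies the triangle inequality. If $P^*P$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and $\operatorname{rank}Q\le r$, then
$$\|P-Q\|_F^2\ge\sum_{j>r}\lambda_j .$$

## 3. Ten types of tube multiplication

### 3.1. The algebras

**Definition 3.1.** Choose $D,\theta,\varepsilon,\ell$ from the table below. Let $\Lambda$ be the algebra of formal series $\sum_{j\ge0}a_jt^j$ with $a_j\in D$, subject to
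$$ta=\theta(a)t,\qquad a^*=\bar a\quad(a\in D),\qquad t^*=\varepsilon t .$$
The quotient $L=\Lambda/(t^\ell)$ is called an *elementary algebra*.

The element $z=t^*t=\varepsilon t^2$ is central in $\Lambda$. For all but the last two types, the table lists an element $\pi\in\Lambda$ with $\pi^2=z$.

| Type | $D$ | $\theta$ | $\varepsilon$ | $\ell$ | $\pi$ |
|---|---|---|---|---|---|
| $\mathbb R,\ \mathbb C,\ \mathbb H$ | $\mathbb R,\ \mathbb C,\ \mathbb H$ | identity | $1$ | $1$ | $t$ |
| $\mathbb R_+,\ \mathbb C_+,\ \mathbb H_+$ | $\mathbb R,\ \mathbb C,\ \mathbb H$ | identity | $1$ | $\ge2$ | $t$ |
| $\mathbb H_-$ | $\mathbb H$ | identity | $-1$ | $\ge2$ | $it$ |
| $\widetilde{\mathbb C}_+$ | $\mathbb C$ | conjugation | $1$ | $\ge2$ | $t$ |
| $\mathbb R_-$ | $\mathbb R$ | identity | $-1$ | $\ge2$ | none |
| $\widetilde{\mathbb C}_-$ | $\mathbb C$ | conjugation | $-1$ | $\ge2$ | none |

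We call the first six types *plain* and the last four *twisted*. The twisted types $\mathbb R_-$ and $\widetilde{\mathbb C}_-$ are also called *paired*. The count parallels that of the ten real graded division algebras [23].

For example, type $\mathbb R_+$ is causal convolution of length $\ell$. It replaces the block circulant matrix in the t-product by a block lower triangular Toeplitz matrix.

### 3.2. A substitute for the Fourier transform

When $\ell\ge2$, multiplication by $t$ cannot be diagonalized. We use a matrix representation instead, similar to the unpacking maps of [8].

Regard $\mathbb R\subset\mathbb C\subset\mathbb H$, and set
$$\rho(a+b\,\mathrm j)=\begin{bmatrix}a&b\\-\bar b&\bar a\end{bmatrix}\qquad(a,b\in\mathbb C).$$
Let $\Theta=I_2$ for the plain types, $\Theta=iI_2$ for $\mathbb R_-$ and $\mathbb H_-$, and $\Theta=\begin{bmatrix}0&1\\ \varepsilon&0\end{bmatrix}$ for $\widetilde{\mathbb C}_\pm$. In each case $\Theta$ is unitary, $\Theta^*=\varepsilon\Theta$, and $\Theta\rho(a)=\rho(\theta(a))\Theta$ for $a\in D$. Hence
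$$\rho\Big(\sum a_jt^j\Big)=\sum\rho(a_j)\Theta^j\tau^j$$
is an injective homomorphism from $\Lambda$ to $M_2(\mathbb C[[\tau]])$. It preserves the involution, with $\tau$ real, and $\rho(z)=\tau^2I_2$.

We apply $\rho$ entrywise to a matrix $A$ over $\Lambda$, and write
$$|A|=\tfrac1{\sqrt2}\,\|\rho(A)\|_F\in\mathbf R .$$
This quantity is unitarily invariant and satisfies the triangle inequality.

**Lemma 3.2.** *If $A=\sum_{j\ge\nu}A_jt^j$ with $A_\nu\ne0$, then $|A|\in\mathbb R[[\tau]]$ and $\operatorname{lt}|A|=\|A_\nu\|_F\,\tau^\nu$. For a twisted type, $|A|^2$ contains only even powers of $\tau$.*

**Proof.** Since $\Theta$ is unitary, $|A|^2=\|A_\nu\|_F^2\,\tau^{2\nu}(1+O(\tau))$. The binomial series gives the first statement. For a twisted type and odd $j$, the number $\operatorname{trace}(\rho(a)\Theta^j)$ is zero or purely imaginary for every $a\in D$. The series $|A|^2=\frac12\operatorname{trace}\rho(A^*A)$ has real coefficients, so its odd coefficients vanish. □

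### 3.3. Orthogonality and invariant subspaces

Let $F=\Lambda[z^{-1}]$ be the division ring of Laurent series in $t$. We regard $F^n$ as a right vector space over $F$, with the form $v^*w$.

**Lemma 3.3.** *Every subspace of $F^n$ of dimension $r$ over $F$ is spanned by the first $r$ columns of a unitary matrix over $\Lambda$.*

**Proof.** Let $v\ne0$. After right multiplication by a power of $t$, we have $v\in\Lambda^n$ with nonzero constant term. Then $v^*v=c(1+x)$, where $c>0$ is real and $x=x^*\in t\Lambda$. The binomial series $(1+x)^{-1/2}$ is self-adjoint and commutes with $x$. Thus $u=v\,c^{-1/2}(1+x)^{-1/2}$ lies in $\Lambda^n$ and satisfies $u^*u=1$.

Now extend a basis of the subspace to a basis of $F^n$, and apply the Gram–Schmidt process with this normalization. We obtain $U\in\Lambda^{n\times n}$ with $U^*U=I$. Since $F$ is a division ring, also $UU^*=I$. □

**Lemma 3.4.** *Every $H=H^*\in\Lambda^{n\times n}$ has an invariant subspace of dimension one or two over $F$. If the type is not paired, it has one of dimension one.*

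**Proof.** We first show, following Rellich, that the eigenvalues of the Hermitian matrix $P(\tau)=\rho(H)$ lie in $\mathbb R[[\tau]]$. By Fact 4, an eigenvalue has the form $\sum c_j\tau^{j/e}$ with real $c_j$. It has no negative exponents, because it is a root of a monic polynomial over $\mathbb C[[\tau]]$.

Let $\omega$ be a primitive $2e$-th root of unity. Substituting $\omega\tau^{1/e}$ for $\tau^{1/e}$ shows that $\sum c_j\omega^j\tau^{j/e}$ is an eigenvalue of $P(-\tau)$. This matrix is also Hermitian, so $c_j\omega^j$ is real. Hence $c_j=0$ unless $e$ divides $j$.

Write the eigenvalues as $\alpha_j(\tau^2)+\tau\beta_j(\tau^2)$, with real power series $\alpha_j,\beta_j$. The polynomials
$$q_j(x)=(x-\alpha_j(z))^2-z\beta_j(z)^2$$
have central coefficients in $\Lambda$. By the Cayley–Hamilton theorem, $\rho\big(\prod_jq_j(H)\big)=0$, so $\prod_jq_j(H)=0$. Therefore $q_j(H)v=0$ for some $j$ and some nonzero $v\in F^n$. The span of $v$ and $Hv$ is invariant.

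If the type is not paired, put $\lambda_\pm=\alpha_j(z)\pm\pi\beta_j(z)$ and $w=Hv-v\lambda_-$. Then
$$Hw-w\lambda_+=H^2v-Hv(\lambda_-+\lambda_+)+v\lambda_-\lambda_+=q_j(H)v=0 .$$
If $w\neq0$, it spans an invariant line. If $w=0$, then $v$ does. □

### 3.4. Tube algebras with Givens rotations

We say that a tube algebra $K$ *has rotations* if every column $c\in K^2$ can be written as
$$c=U\begin{bmatrix}s\\0\end{bmatrix},\qquad U\text{ unitary},\quad s\in K. \tag{3.1}$$
This property passes to quotients by ideals closed under the involution. Transposing (3.1) shows that for all $a,b\in K$ there are a unitary $U$ and $s\in K$ with
$$[\,a\ \ b\,]\,U=[\,s\ \ 0\,]. \tag{3.2}$$
The next three lemmas determine all tube algebras with rotations.

**Lemma 3.5.** *If a tube algebra $K$ has rotations, then every right ideal of $K$ is principal, and $K$ is finite-dimensional.*

**Proof.** We may assume $\|1\|=1$. Let $I_0$ be a right ideal, let $I$ be its closure, and put
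$$\Delta=\{[\,g\ \ gx\,]:\ g\in I,\ x\in K,\ \|x\|\le1\}\subset I\times I .$$
By separability, there is a dense sequence $W_1,W_2,\dots$ in the group of invertible $2\times2$ matrices over $K$.

Given $a,b\in I$, take $U$ and $s$ from (3.2). Then $s\in I$. Choose $j$ so that the first row $[\,p\ \ q\,]$ of $U^{-1}W_j$ satisfies $\|p-1\|\le\frac12$ and $\|q\|\le\frac12$. Then $p$ is invertible, $\|p^{-1}q\|\le1$, and
$$[\,a\ \ b\,]W_j=[\,sp\ \ \ (sp)p^{-1}q\,]\in\Delta .$$
Hence $I\times I=\bigcup_j\Delta W_j^{-1}$. Right multiplication by $W_j$ is a homeomorphism of $I\times I$. By Baire's theorem, the closure $\overline\Delta$ has nonempty interior in $I\times I$.

Since $I_0$ is dense in $I$, there are $g\in I_0$ and a closed ball $B\subset I$ of radius $\delta>0$ with $\{g\}\times B\subset\overline\Delta$. If $[\,g_n\ \ g_nx_n\,]\to[\,g\ \ h\,]$ with $\|x_n\|\le1$, then $gx_n\to h$. So the closure of $\{gx:\|x\|\le1\}$ contains $B$. Being convex and symmetric, this closure also contains the ball of radius $\delta$ about $0$ in $I$.

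Thus for each $h\in I$ there is $x\in K$ with
$$\|x\|\le\|h\|/\delta,\qquad\|h-gx\|\le\|h\|/2 .$$
As in the proof of the open mapping theorem, we repeat this step on the remainders and sum the resulting geometric series. This gives $h\in gK$. Consequently $I\subset gK\subset I_0$, and $I_0=gK$.

In particular, $K$ is right Noetherian. Its complexification $K\oplus iK$ is a Noetherian right $K$-module, so it has the ascending chain condition on right ideals. Fact 1 completes the proof. □

**Lemma 3.6.** *A finite-dimensional semisimple tube algebra $K$ with rotations is isomorphic to a direct product of algebras $M_d(D)$, with $D\in\{\mathbb R,\mathbb C,\mathbb H\}$.*

**Proof.** The involution permutes the simple factors of $K$. Suppose that the identity $e$ of one factor has $e^*\ne e$. Passing to a quotient, assume $e+e^*=1$. The column $c$ with entries $e,e^*$ satisfies $c^*c=0$ and $[\,1\ \ 1\,]c=1$. The element $s$ in (3.1) is then left invertible, hence invertible, and yet $s^*s=0$. This is impossible. So the involution preserves each factor, and we may assume that $K$ is simple.

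Ignoring the involution, write $K=M_d(D)$. Among all $x$ with $x^*x=0$, choose one with $\dim xK$ maximal. We have $\dim xK=\dim Kx=\dim x^*K$, so $x$ and $x^*$ have the same rank over $D$. Since $x^*x=0$, this rank is at most $d/2$.

The right module $xK\oplus xK\subset K^2$ is therefore a sum of at most $d$ copies of the simple $K$-module. It is thus a quotient of $K$, so it equals $cK$ for some column $c$. Both entries of $c$ lie in $xK$, which gives $c^*c=0$. Now (3.1) yields $s$ with
$$s^*s=0,\qquad\dim sK=\dim cK=2\dim xK .$$
By maximality, $x=0$.

Finally, suppose $\sum a_i^*a_i=0$. Successive rotations reduce the column $(a_i)$ to a single entry $s$ with $s^*s=0$. Hence $s=0$ and all $a_i=0$. Fact 3 applies. □

**Lemma 3.7.** *If a tube algebra $K$ has rotations, then*
$$K\cong M_{d_1}(L_1)\times\cdots\times M_{d_p}(L_p) \tag{3.3}$$
*for some elementary algebras $L_1,\dots,L_p$.*

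**Proof.** By Lemma 3.5, $K$ is finite-dimensional, so its radical $J$ is nilpotent. By Fact 2, and Lemma 3.6 applied to $K/J$, we have $K=K_0\oplus J$ with $K_0\cong\prod_iM_{d_i}(D_i)$. Let $e_i=e_i^*$ be the identity of the $i$th factor of $K_0$.

Every right ideal $I$ is principal, so $I/IJ$ is a quotient of the right module $K/J$. Therefore
$$\dim\,(I/IJ)e_i\le\dim K_0e_i. \tag{3.4}$$

*Splitting the factors.* Take $I=e_iK\oplus(1-e_i)J$. Then
$$(I/IJ)e_i\cong K_0e_i\oplus(1-e_i)(J/J^2)e_i,$$
and (3.4) gives $(1-e_i)Je_i\subset J^2$. Thus the subring $J'=\sum_ie_iJe_i$ satisfies $J=J'+J^2$. It follows that $J^m\subset J'+J^{m+1}$ for all $m\ge1$, and hence $J=J'$. So each $e_i$ is central in $K$, and we may assume $K_0=M_d(D)$.

The matrix units $E_{ab}\in K_0$ satisfy $E_{ab}^*=E_{ba}$. They give an isomorphism $K\cong M_d(L)$, where $L=E_{11}KE_{11}=D\oplus N$ and $J=M_d(N)$. Taking $I=J$ in (3.4) yields $\dim N/N^2\le\dim D$. If $N=0$, we are done.

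*Choosing the generator.* Suppose $N\neq0$. The maps $x\mapsto axb$ and $x\mapsto ax^*b$, with $a,b\in D$ of modulus one, form a compact group of linear maps of $N$ preserving $N^2$. By averaging an inner product over this group, we obtain an invariant complement $W$ of $N^2$ in $N$.

The space $W$ is a left and a right vector space over $D$, and $0<\dim W\le\dim D$. Hence $W=Dw=wD$ for each nonzero $w\in W$. The equation $wa=\theta(a)w$ defines a real algebra automorphism $\theta$ of $D$. If $D=\mathbb H$, then $\theta(a)=qaq^{-1}$ for some $q$, and replacing $w$ by $q^{-1}w$ makes $\theta$ the identity. So we may assume that $\theta$ is the identity, or that $D=\mathbb C$ and $\theta$ is conjugation.

In either case, applying the involution shows that $w^*a=\theta(a)w^*$ as well. Let $t$ be a nonzero element among $w+w^*$ and $w-w^*$. Then $ta=\theta(a)t$ and $t^*=\varepsilon t$ with $\varepsilon=\pm1$. If $D=\mathbb C$, $\theta$ is the identity and $\varepsilon=-1$, replace $t$ by $it$ to get $\varepsilon=1$. Now $(D,\theta,\varepsilon)$ appears in the table.

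Since $N=Dt+N^2$, we have $L=\sum_{j<\ell}Dt^j$, where $\ell$ is least with $t^\ell=0$. This sum is direct. Indeed, a nontrivial relation would have the form $(a_\nu+a_{\nu+1}t+\cdots)t^\nu=0$ with $a_\nu\ne0$ and $\nu<\ell$, and the first factor would be invertible. Hence $L$ is elementary. □

## 4. Product decompositions of tensors

We begin with the QR factorization.

**Theorem 4.1** (T-QR). *For a tube algebra $K$, the following are equivalent.*

1. *Every tensor over $K$ has a T-QR factorization.*
2. *Every $2\times1$ tensor over $K$ has a T-QR factorization.*
3. *$K$ has the form (3.3).*

**Proof.** Statement 1 implies 2. Statement 2 says that $K$ has rotations, so it implies 3 by Lemma 3.7.

Assume 3. We can treat each factor $M_d(L)$ separately. A tensor over this factor is an $n_1d\times n_2d$ matrix over $L$, which we lift to $\Lambda$. By Lemma 3.3, left multiplication by a unitary matrix clears the first column below its first entry. Continuing on the trailing submatrix gives a QR factorization over $\Lambda$. Reduce it modulo $t^\ell$ and group the entries into $d\times d$ blocks. □

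Our main result is the following.

**Theorem 4.2** (T-SVD). *Let $K$ be a separable real Banach algebra with identity $1\neq0$ and an involution. The following are equivalent.*

1. *Every tensor over $K$ has a T-SVD.*
2. *Every $2\times1$ tensor and every $2\times2$ tensor over $K$ has a T-SVD.*
3. *$K\cong M_{d_1}(L_1)\times\cdots\times M_{d_p}(L_p)$, where each $L_i$ is elementary, and $d_i$ is even whenever $L_i$ has type $\mathbb R_-$ or $\widetilde{\mathbb C}_-$.*

**Proof.** Clearly 1 implies 2.

*2 implies 3.* A T-SVD of a $2\times1$ tensor gives (3.1), so $K$ has the form (3.3). Suppose that a factor $M_d(L)$ is paired and $d$ is odd. Statement 2 passes to quotients, so we may assume $K=M_d(L)$ and $\ell=2$.

For both paired types, $t^*=-t$ and $ta=\bar at$. If $\Omega$ is a real skew-symmetric matrix, then $\Omega t$ is self-adjoint. For a unitary $V$ with constant term $V_0$, we have
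$$V^*(\Omega t)V=Xt,\qquad X=V_0^*\,\Omega\,\overline{V_0}. \tag{4.1}$$
Here $X$ is a real or complex skew-symmetric matrix of the same rank as $\Omega$.

Take $\Omega$ invertible of order $2d$, and regard $A=I+\Omega t$ as a $2\times2$ tensor. If $A=USV^*$ is a T-SVD, then $V^*A^*AV=I+2Xt$ is block diagonal with two blocks of order $d$. Both blocks of $X$ are then invertible and skew-symmetric. This is impossible for odd $d$.

*3 implies 1.* Treat one factor $M_d(L)$, and lift the tensor to $A\in\Lambda^{m\times n}$, with $m=n_1d$ and $n=n_2d$. Transposing if necessary, assume $m\ge n$. We choose subspaces $W\subset F^n$ and $W'\subset F^m$ as follows.

- If $A$ has a nonzero kernel, let $W$ be a line in the kernel and $W'$ a line orthogonal to the range of $A$. The latter exists because the rank is less than $m$.
- Otherwise, let $W$ be an invariant subspace of $A^*A$ from Lemma 3.4, and put $W'=AW$.

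In both cases $W$ and $W'$ have the same dimension $r\le2$ over $F$, and we can take $r=1$ unless the type is paired. Moreover $AW\subset W'$ and $AW^\perp\subset W'^\perp$. In the second case, the last inclusion holds because $(Aw)^*Ax=(A^*Aw)^*x=0$ for $w\in W$ and $x\in W^\perp$.

Lemma 3.3 now gives unitary matrices $U,V$ over $\Lambda$ with $U^*AV=\operatorname{diag}(B,A')$, where $B$ is $r\times r$. Repeating this on $A'$ brings $A$ to block diagonal form, followed by $m-n$ zero rows.

If the type is not paired, the result is diagonal. If it is paired, permute the blocks so that those of order two come first. Since $d$ is even, no block then crosses a boundary of the partition into $d\times d$ blocks. In either case, reduction modulo $t^\ell$ gives a T-SVD over $M_d(L)$. □

The construction is summarized below. It uses exact arithmetic with formal series.

**Algorithm T-SVD, for one factor $M_d(L)$**

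Input: an $n_1\times n_2$ tensor $\mathcal A$ with $n_1\ge n_2$.

1. Lift $\mathcal A$ to an $n_1d\times n_2d$ matrix over $\Lambda$.
2. While the trailing submatrix has columns, choose $W,W'$ as in the proof and split off a block.
3. For a paired type, move the blocks of order two to the front. Otherwise, sort the diagonal entries so that $|s_1|\ge|s_2|\ge\cdots$.
4. Reduce the accumulated factors modulo $t^\ell$ and group their entries into tubes.

The topological hypotheses in Theorem 4.2 cannot be omitted. The nonseparable algebra $\ell^\infty$ admits SVDs [18]. By the proof above, so does $\mathbb R[[t]]$, which is not a Banach algebra.

### 4.1. Optimality of the truncated factorization

We first define the norm in which errors are measured.

**Definition 4.3.** For a tensor $\mathcal A$ over $M_d(L)$, choose a lift $A$ over $\Lambda$ and set
$$\|\mathcal A\|_\tau=|A|\bmod\tau^\ell\ \in\ \mathbb R[\tau]/(\tau^\ell).$$
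Values are compared lexicographically, starting with the constant term. For a product (3.3), we fix the isomorphism and let $\|\mathcal A\|_\tau$ be the list of these values for the $p$ factors. An inequality between lists means that it holds in every component.

Two lifts satisfy $\big||A|-|A'|\big|\le|A-A'|=O(\tau^\ell)$, so the definition does not depend on the lift. Reduction modulo $\tau^\ell$ preserves weak inequalities. Thus $\|\cdot\|_\tau$ is orthogonally invariant and satisfies the triangle inequality. By Lemma 3.2 it vanishes only at zero.

For $\ell=1$ this is the Frobenius norm. For type $\mathbb H_+$ with $\ell=2$ it is the dual-number-valued norm of [16]. For type $\mathbb R_+$ with frontal slices $A_0,\dots,A_{\ell-1}$, it is the Taylor polynomial of $\|\sum_j\tau^jA_j\|_F$ of order $\ell-1$ at $\tau=0^+$.

**Theorem 4.4.** *Let $K$ satisfy the conditions of Theorem 4.2, and fix an isomorphism (3.3). The following are equivalent.*

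1. *Every tensor $\mathcal A$ over $K$ has a T-SVD such that*
$$\|\mathcal A-\mathcal A_k\|_\tau\le\|\mathcal A-\mathcal B\|_\tau\qquad\text{for all }1\le k<\min(n_1,n_2)\text{ and all }\mathcal B\in\mathcal M_k .$$
2. *Each $L_i$ is either plain, with any $\ell$, or of type $\mathbb H_-$ or $\widetilde{\mathbb C}_+$ with $\ell=2$.*

**Proof.** Both statements hold for a product exactly when they hold for each factor. So let $K=M_d(L)$.

*2 implies 1.* The type is not paired. Hence a lift of $\mathcal A$ factors as $A=USV^*$ over $\Lambda$, where $S$ is diagonal and $|s_1|\ge|s_2|\ge\cdots$. Use the resulting T-SVD, and put $r=kd$. Lift $\mathcal B=\mathcal X*\mathcal Y$ to a product $XY$ with inner dimension $r$. The two errors to be compared are the reductions of
$$e=\Big(\sum_{j>r}|s_j|^2\Big)^{1/2}\qquad\text{and}\qquad f=|A-XY| .$$

Apart from zeros, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\rho(A)^*\rho(A)$ are those of the $2\times2$ matrices $\rho(s_j^*s_j)$. Since $\rho(XY)$ has rank at most $2r$, Fact 4 gives
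$$f^2\ge\tfrac12\sum_{j>2r}\lambda_j. \tag{4.2}$$

For a plain type, $s_j^*s_j\in\mathbb R[[t]]$, so $\rho(s_j^*s_j)=|s_j|^2I_2$. The right side of (4.2) is then $e^2$. Thus $f\ge e$, and we reduce modulo $\tau^\ell$.

Now consider the two remaining types. If $s_j=at^\nu+\cdots$ with $a\ne0$, then
$$\rho(s_j^*s_j)=\tau^{2\nu}\big(|a|^2I_2+O(\tau)\big).$$
Both eigenvalues of this matrix have the same leading term as $|s_j|^2$. The map $\operatorname{lt}$ is monotone on nonnegative series, and the leading term of a sum of such series depends only on the leading terms of the summands. So the right side of (4.2) has leading term $\operatorname{lt}(e^2)$, and therefore $\operatorname{lt}(f)\ge\operatorname{lt}(e)$.

By Lemma 3.2, $e^2$ and $f^2$ are even. Hence $e\equiv\operatorname{lt}(e)$ and $f\equiv\operatorname{lt}(f)$ modulo $\tau^2$. This proves the inequality for $\ell=2$.

*1 implies 2.* Let $L$ be twisted. For $\mu\in\mathbb R$, consider the matrices of order $2d$
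$$A=\operatorname{diag}\left(2I_{d-1},\begin{bmatrix}1&t\\t^*&1\end{bmatrix},0_{d-1}\right),\qquad
B_\mu=\operatorname{diag}\left(2I_{d-1},\begin{bmatrix}1\\ \mu t^*\end{bmatrix}\begin{bmatrix}1&\mu t\end{bmatrix},0_{d-1}\right).$$
They define $2\times2$ tensors $\mathcal A$ and $\mathcal B_\mu$, with $\mathcal B_\mu\in\mathcal M_1$. Direct calculation gives $|A-B_\mu|^2=2(1-\mu)^2\tau^2+(1-\mu^2\tau^2)^2$. Hence
$$|A-B_\mu|=1+(1-2\mu)\tau^2+O(\tau^4). \tag{4.3}$$

The constant term of any $\mathcal B\in\mathcal M_1$ has rank at most $d$ over $D$. The constant term of $A$ is $\operatorname{diag}(2I_{d-1},I_2,0_{d-1})$. By the matrix Eckart–Young theorem, $\|\mathcal A-\mathcal B\|_\tau$ has constant term at least $1$. By Lemma 3.2, its coefficient of $\tau$ is zero.

If $\ell\ge3$, then (4.3) shows that any given $\mathcal B$ is strictly worse than $\mathcal B_\mu$ for large $\mu$. No best approximation exists, so statement 1 fails.

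It remains to exclude the paired types with $\ell=2$. Put $H=A^*A$ and $\Omega_0=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. Over $L$,
$$H=\operatorname{diag}(4I_{d-1},\,I_2+2\Omega_0t,\,0_{d-1}),\qquad H(H-I)(H-4I)=\Omega t,$$
where $\Omega=\operatorname{diag}(0_{d-1},-6\Omega_0,0_{d-1})$.

Any T-SVD of $\mathcal A$ gives $V^*HV=\operatorname{diag}(H_1,H_2)$, with blocks of order $d$. The matrix $X$ in (4.1) is therefore block diagonal, skew-symmetric and of rank two. Skew-symmetric matrices have even rank, so one of its blocks is zero.

The range of $X$ is $V_0^*\operatorname{range}(\Omega)$. This is the eigenspace for the eigenvalue $1$ of the constant term of $V^*HV$. Hence the constant term of $H_2$ has the eigenvalue $1$ with multiplicity zero or two. Its other eigenvalues are $0$ or $4$, so its trace is an even integer.

This trace is the constant term of $\|\mathcal A-\mathcal A_1\|_\tau^2$, which we know to be at least $1$. It is therefore at least $2$. By (4.3), $\mathcal B_0$ is strictly better than $\mathcal A_1$. □

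For the t-product, the factors in (3.3) are copies of $\mathbb R$ and $\mathbb C$. The list $\|\mathcal A\|_\tau$ consists of the Frobenius norms of the Fourier slices, one from each conjugate pair. By Parseval's identity, Theorems 4.2 and 4.4 contain Theorems 4.1 and 4.3 of [15].

More generally, when all factors have $\ell=1$, summing the squared components gives optimality in a Euclidean norm, as in [10]. In every other case, no real-valued norm can replace $\|\cdot\|_\tau$.

**Proposition 4.5.** *Suppose that $K$ has the form (3.3) and that some factor has $\ell\ge2$. Then there is a $2\times2$ tensor in the closure of $\mathcal M_1$ but not in $\mathcal M_1$. It has no best approximation from $\mathcal M_1$ in any real-valued norm.*

**Proof.** Work in that factor, and let $u=t^{\ell-1}I_d$, so that $u^2=0$. As the real number $\delta$ tends to $0$,
$$\begin{bmatrix}\delta\\u\end{bmatrix}\begin{bmatrix}1&u/\delta\end{bmatrix}=\begin{bmatrix}\delta&u\\u&0\end{bmatrix}\longrightarrow A=\begin{bmatrix}0&u\\u&0\end{bmatrix}.$$
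Suppose $A=xy$ for a column $x$ and a row $y$. By (3.2), there is a column $v$ with $v^*v=1$ and $yv=0$. Then $Av=0$, so both entries of $v$ have zero constant term. This contradicts $v^*v=1$. □

## 5. An application to convolution models

In imaging, the tube product is usually a convolution, and its algebra is determined by the boundary conditions. Our results say which of these models have a T-SVD.

**Corollary 5.1.** *Let $K\neq0$ be a commutative separable real Banach algebra with identity. There is an involution on $K$ for which every tensor has a T-SVD if and only if $K$ is isomorphic, as an algebra, to $\mathbb R[x]/(f)$ for a nonconstant real polynomial $f$. For every such involution, the truncations can be chosen optimal in $\|\cdot\|_\tau$.*

**Proof.** The commutative factors allowed by Theorem 4.2 have $d=1$. They are the plain algebras $\mathbb R[t]/(t^\ell)$ and $\mathbb C[t]/(t^\ell)$, so Theorem 4.4 applies to them.

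Let $q$ be an irreducible real polynomial with root $\zeta$. The substitution $x\mapsto\zeta+t$ maps $\mathbb R[x]/(q^\ell)$ injectively into $\mathbb R(\zeta)[t]/(t^\ell)$. The dimensions agree, so it is an isomorphism. There are infinitely many monic irreducible polynomials of degree one and of degree two. By the Chinese remainder theorem, the finite products of the allowed factors are therefore exactly the algebras $\mathbb R[x]/(f)$. □

The real transform-based products [1,13] correspond to polynomials $f$ without repeated roots. Causal convolution corresponds to $f=x^\ell$.

**Example 5.2.** Under causal convolution of length three, so that $t^3=0$,
$$\mathcal A=\begin{bmatrix}1&t\\t&0\end{bmatrix}=\mathcal U*\begin{bmatrix}1+t^2&0\\0&-t^2\end{bmatrix}*\mathcal U^T,\qquad
\mathcal U=\begin{bmatrix}1-t^2/2&-t\\t&1-t^2/2\end{bmatrix}.$$
The truncation is $\mathcal A_1=\begin{bmatrix}1&t\\t&t^2\end{bmatrix}$, and the optimal error is $\|\mathcal A-\mathcal A_1\|_\tau=\tau^2$.

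The T-SVD extends recursively to any number of periodic modes. Causal modes behave differently.

**Corollary 5.3.** *Let the tubes be real $m_1\times\cdots\times m_q$ arrays, with all $m_i\ge2$. Multiply them by a convolution that is either circular or causal in each mode. There is an involution for which every tensor has a T-SVD if and only if at most one mode is causal.*

**Proof.** The circular modes form the real group algebra of a finite abelian group, which is a product of copies of $\mathbb R$ and $\mathbb C$. Adding one causal mode gives a product of algebras of types $\mathbb R_+$ and $\mathbb C_+$.

With at least two causal modes, the tube algebra maps onto $\mathbb R[x,y]/(x,y)^2$. The ideal $(x,y)$ of this quotient is not principal, so Lemma 3.5 rules out rotations for every involution. □

Thus a video model that is periodic in space and causal in time has a T-SVD. Our last consequence concerns convolution without a boundary.

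**Corollary 5.4.** *Let $\Gamma$ be a countable group, and let $K=\ell^1(\Gamma)$ be its real convolution algebra, with $a^*(g)=a(g^{-1})$. Every tensor over $K$ has a T-SVD if and only if $\Gamma$ is finite. If $\Gamma$ is infinite, some $2\times1$ tensor has none.*

**Proof.** For finite $\Gamma$, the value of $\sum a_i^*a_i$ at the identity is $\sum\|a_i\|_2^2$, so Fact 3 and Theorem 4.2 apply. For infinite $\Gamma$, the algebra is separable and infinite-dimensional, so Lemma 3.5 shows that it does not have rotations. □

## 6. Conclusions and future work

Among separable real Banach algebras with identity and involution, we have found four strictly decreasing classes. Each consists of finite products of matrix algebras over elementary algebras.

- A T-QR factorization always exists for all ten types.
- A T-SVD always exists when, in addition, $d$ is even for the two paired types.
- Its truncations can be chosen optimal in $\|\cdot\|_\tau$ for the six plain types, and for $\mathbb H_-$ and $\widetilde{\mathbb C}_+$ with $\ell=2$.
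- They can be chosen optimal in a real-valued norm only for $\mathbb R$, $\mathbb C$ and $\mathbb H$, which is the class of [10].

Two questions remain. The first is to classify the nonseparable Banach algebras with a T-SVD. The second is numerical. Our construction relies on exact rank decisions, and it would be useful to have a stable method for computing the causal T-SVD when singular values of the first frontal slice nearly coincide.

## References

[1] H. Avron, U. Mor, Demystifying tubal tensor algebra, arXiv:2506.03311.

[2] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, Berlin, 2006.

[3] A. Bunse-Gerstner, R. Byers, V. Mehrmann, N.K. Nichols, Numerical computation of an analytic singular value decomposition of a matrix valued function, Numer. Math. 60 (1991) 1–39.

[4] L. Gillman, M. Henriksen, Rings of continuous functions in which every finitely generated ideal is principal, Trans. Amer. Math. Soc. 82 (1956) 366–391.

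[5] P. Ginzberg, C. Mavroyiakoumou, The QRD and SVD of matrices over a real algebra, Linear Algebra Appl. 504 (2016) 27–47.

[6] K. Grove, G.K. Pedersen, Diagonalizing matrices over $C(X)$, J. Funct. Anal. 59 (1984) 65–89.

[7] R. Gutin, Generalisations of singular value decomposition to dual-numbered matrices, arXiv:2007.09693.

[8] R. Gutin, Unitary canonical forms over Clifford algebras, and an observed unification of some real-matrix decompositions, arXiv:2208.04272.

[9] R. Gutin, Automating the derivation of advanced algorithms in numerical linear algebra using associative algebras with involution, arXiv:2611.14831.

[10] P. Hoyos, J. Kileel, Singular value decompositions over ∗-algebras with applications to tensor decompositions, arXiv:2610.40450.

[11] P. Hoyos, S. Ubaru, D. Huh, V. Kalantzis, K.L. Clarkson, M. Kilmer, H. Avron, L. Horesh, Exact symmetry as algebra: group-structured tensors that enforce physical selection rules, arXiv:2605.20440.

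[12] N. Jacobson, The Theory of Rings, American Mathematical Society, New York, 1943.

[13] E. Kernfeld, M. Kilmer, S. Aeron, Tensor–tensor products with invertible linear transforms, Linear Algebra Appl. 485 (2015) 545–570.

[14] M.E. Kilmer, L. Horesh, H. Avron, E. Newman, Tensor-tensor algebra for optimal representation and compression of multiway data, Proc. Natl. Acad. Sci. USA 118 (2021) e2015851118.

[15] M.E. Kilmer, C.D. Martin, Factorization strategies for third-order tensors, Linear Algebra Appl. 435 (2011) 641–658.

[16] C. Ling, H. He, L. Qi, Singular values of dual quaternion matrices and their low-rank approximations, Numer. Funct. Anal. Optim. 43 (2022) 1423–1458.

[17] U. Mor, Sufficient and necessary conditions for Eckart–Young-like result for tubal tensors, arXiv:2512.24405.

[18] U. Mor, H. Avron, Quasitubal tensor algebra over separable Hilbert spaces, arXiv:2504.16231.

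[19] L. Qi, D.M. Alexander, Z. Chen, C. Ling, Z. Luo, Low rank approximation of dual complex matrices, arXiv:2201.12781.

[20] F. Rellich, Perturbation Theory of Eigenvalue Problems, Gordon and Breach, New York, 1969.

[21] A.M. Sinclair, A.W. Tullo, Noetherian Banach algebras are finite dimensional, Math. Ann. 211 (1974) 151–153.

[22] E.J. Taft, Invariant Wedderburn factors, Illinois J. Math. 1 (1957) 565–573.

[23] C.T.C. Wall, Graded Brauer groups, J. Reine Angew. Math. 213 (1964) 187–199.
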